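# The Price of Likelihood Equivalence in Learning Bayesian Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study what it costs to require that equivalent Bayesian network structures make identical predictions. Silander, Roos and Myllymäki found that their locally minimax methods, which are not likelihood equivalent, outperform BDeu. They asked whether the fault lies with BDeu or with equivalence itself. We show that, for methods that learn each conditional probability table from the counts of its own family, it lies with equivalence. The main result is a rigidity theorem that needs no Bayesian assumptions. A likelihood equivalent method that is defined on sufficiently many variables, and predicts well on any three of them, must stay very close to the empirical distribution even on exponentially large tables. From this we determine the price of equivalence, including its leading constant. For binary networks with up to $d$ parents per node, it is $d\pm O(\log d)$ bits of regret per parameter, and BDeu attains it. In model selection, the corresponding sequential scores need a factor of order $d$ more data than fNML to detect a family with $d$ parents.

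## 1 Introduction

A Bayesian network [1] describes a joint distribution by a directed acyclic graph and one conditional probability table per variable. Different graphs can describe the same set of distributions. It is customary to ask that a learning method treat such graphs alike, a requirement known as *likelihood equivalence*.

The standard method with this property is BDeu [2,3]. Among Bayesian methods with independent parameters and positive prior densities there is little choice, since equivalence forces Dirichlet priors with a single equivalent sample size [3,4]. Unfortunately, one such number does not suit both small and large tables. The resulting sensitivity and other anomalies of BDeu are well documented [5,6,7,8].

Silander, Roos and Myllymäki [9] proposed an alternative based on the normalized maximum likelihood (NML) distribution. It consists of the factorized score fNML for structures and the factorized sequential rule fsNML for parameters. Neither is likelihood equivalent, and they compared favorably with BDeu in experiments. Section 6 of that paper asks whether equivalence is undesirable, or whether BDeu is merely a poor way to achieve it. The later quotient NML score [10] treats equivalent structures alike, but it is not a probability distribution, and its parameters are still learned by fsNML. To our knowledge, no lower bound has been published for likelihood equivalent parameter learning in general.

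In this paper we answer the question for all rules that compute each table from the counts of a variable and its parents, and for the prequential scores [11] that they define. We prove that every likelihood equivalent rule has a hidden equivalent sample size. If it gives unseen cells the weight of at most $\alpha$ observations in tables on three binary variables, then it can redistribute only $O(\alpha s)$ observations in a table on $s$ variables, although that table has $2^s$ cells.

This has a sharp consequence for prediction. Let node $i$ have $q_i$ parent configurations and $k_i$ free parameters. Up to lower-order terms, the minimax regret on $N$ observations and the regret of fsNML are both

$$\sum_i \frac{k_i}{2}\log\frac{N}{q_i}.$$

For a likelihood equivalent rule with regret $O(\log N)$ on three variables, the best possible value is

$$\sum_i \frac{k_i}{2}\log (Nq_i).$$

That BDeu itself has a penalty of this kind was known, see [5,7]. What is new is that no other equivalent rule avoids it.

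The rigidity theorem is related in spirit to McConway's characterization of linear opinion pools [12] and to approximate judgement aggregation [13], with data rows in the role of voters. Its proof borrows from complexity theory: self-correction [14], the long code test [15], and the register identity of Ben-Or and Cleve [16]. An equivalent rule turns out to be a *non-signaling strategy*, and the idea of reducing the error of such a strategy by repeated tests is taken from [17,18]; see also [19]. We prove everything that we need from this area.

Section 2 fixes the notation. Section 3 reviews the standard rules and states the rigidity theorem. Sections 4 and 5 apply it to prediction and to model selection. We discuss the scope of the results in Section 6 and conclude in Section 7. Examples and the two longer proofs are in the appendices.

## 2 Bayesian Networks

We mostly follow the notation of [9]. The *domain* consists of $m$ variables, and $X_i$ takes values in $\{0,\dots,r_i-1\}$, where $r_i\ge2$. The value combinations of a set $S$ of variables are its *cells*, and $q_S$ is their number.

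A *structure* $G$ is a directed acyclic graph on a subset of the domain. The parent set $G_i$ of $X_i$ has $q_i$ configurations, and $F_i=G_i\cup\{X_i\}$ is the *family* of $X_i$. Node $i$ has $k_i=q_i(r_i-1)$ free parameters, and $k=\sum_i k_i$. Two structures on the same variables are *equivalent* if they encode the same independence statements. In particular, all complete structures on a set are equivalent.

A data matrix $D$ has $N$ complete rows $d_1,\dots,d_N$. We write $D^n$ for its first $n$ rows, $D_S$ for the columns of $S$, and $D_i$ for the column of $X_i$. The number of rows with $G_i=j$ and $X_i=v$ is $N_{ijv}$, and $N_{ij}=\sum_vN_{ijv}$. The maximized likelihood is

$$\hat P(D\mid G)=\prod_i\hat P(D_i\mid D_{G_i}),\qquad \hat P(D_i\mid D_{G_i})=\prod_{j,v}\Big(\frac{N_{ijv}}{N_{ij}}\Big)^{N_{ijv}},$$

where factors with exponent zero equal one. Logarithms are natural unless a base is shown. Outside Section 5, the constants in $O(\cdot)$ are universal.

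## 3 Parameter Learning

A *rule* assigns to each variable $X_i$, each possible parent set $G_i$, and each data matrix with $N\ge0$ rows a conditional probability table $(\theta_{ijv}(D))_{j,v}$. The table may depend on the data only through the counts $(N_{ijv})_{j,v}$ of the family. Otherwise it is arbitrary. It may pool information across parent configurations, tune hyperparameters to the counts, or treat different variables differently.

For each structure, a rule gives a predictive distribution $P(x\mid D,G)$, namely the product of the table entries that match $x$. It also gives the decomposable *prequential score*

$$\log P(D\mid G)=\sum_{n=1}^N\log P(d_n\mid D^{n-1},G)=\sum_i\log P(D_i\mid D_{G_i}),$$

where $P(D_i\mid D_{G_i})$ collects the factors of node $i$.

The rule is *likelihood equivalent* if $P(x\mid D,G)=P(x\mid D,G')$ whenever $G$ and $G'$ are equivalent. For rules with positive entries, this says exactly that equivalent structures always receive the same score.

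### 3.1 Bayesian Dirichlet rules

Independent Dirichlet priors give the rule $\theta_{ijv}\propto N_{ijv}+\alpha_{ijv}$, whose prequential score is the log marginal likelihood. The choice $\alpha_{ijv}=\alpha/(q_ir_i)$ is the likelihood equivalent rule BDeu($\alpha$). On a complete structure it mixes the empirical distribution with the uniform one. The latter gets weight $\alpha/(N+\alpha)$, whatever the size of the table.

### 3.2 Factorized sequential NML

The fsNML rule of [9] is

$$\theta_{ijv}\propto (N_{ijv}+1)^{N_{ijv}+1}\big/N_{ijv}^{N_{ijv}}.$$

It smooths every parent configuration separately, so its total amount of smoothing grows with the table. It is not likelihood equivalent (Appendix A). The related fNML score replaces each factor $\prod_v(N_{ijv}/N_{ij})^{N_{ijv}}$ of the maximized likelihood by the multinomial NML probability for sample size $N_{ij}$.

### 3.3 Likelihood equivalent rules

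We first restate equivalence in terms of margins.

**Lemma 1.** For a likelihood equivalent rule, let $p_S(\cdot\mid D_S)$ be the predictive distribution of a complete structure on $S$. Then:

(i) for $T\subseteq S$, the margin of $p_S(\cdot\mid D_S)$ on $T$ is $p_T(\cdot\mid D_T)$;

(ii) $p_{F_i}(j,v\mid D_{F_i})=p_{G_i}(j\mid D_{G_i})\,\theta_{ijv}(D)$.

Conversely, positive distributions $p_S$ that satisfy (i) and ignore the order of the rows define a likelihood equivalent rule through (ii).

*Proof.* For (i), use a complete structure in which $T$ comes first. For (ii), use one on $F_i$ in which $X_i$ comes last. For the converse, equivalent structures are connected by reversals of arcs $X_a\to X_b$ with $G_b=F_a$ [20]. The product of the two affected factors is $p_{F_b}/p_{G_a}$ both before and after such a reversal. □

We measure the behavior of an equivalent rule on small tables in two ways. In both, $T$ ranges over sets of at most three variables.

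The *leakage* $\varepsilon(N)$ is the largest total probability that $p_T(\cdot\mid D_T)$ gives to the cells absent from $D_T$, over all $T$ and all data with $N$ rows. For BDeu($\alpha$) it is at most $\alpha/(N+\alpha)$.

The *redundancy* is

$$\rho(N)=\max_T\,\sup_{P^*}\;\mathbb E\sum_{n=1}^N\log\frac{P^*(d_n)}{p_T(d_n\mid D_T^{n-1})},$$

where the rows are independent and identically distributed (i.i.d.) according to a distribution $P^*$ on the cells of $T$. We call

$$\bar\alpha=\max\Big\{1,\ \sup_{N\ge1}\frac{\rho(N)}{\log(N+1)}\Big\}$$

the *implicit sample size* of the rule.

For a nonempty set $S$, put

$$h_S=\lceil\log_2q_S\rceil+15,\qquad \kappa_S=66h_S+4\sum_{X_i\in S}r_i .$$

We say that the domain *has room for* $S$ if $m\ge641h_S$. For binary variables, both this threshold and $\kappa_S$ are linear in $|S|$. The condition concerns only where the rule is defined, and no data on the other variables are needed. It is automatic for rules that are specified for any number of variables.

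Let $\tau(D_S)$ be the total variation distance between $p_S(\cdot\mid D_S)$ and the empirical distribution of $D_S$.

**Theorem 1 (Rigidity).** Consider a likelihood equivalent rule on a domain that has room for $S$.

(a) For every data matrix $D_S$ with $N\ge1$ rows,
$$\tau(D_S)\le\kappa_S\,\varepsilon(N).$$

(b) If the rows of $D_S$ are i.i.d. from any distribution, then
$$\sum_{n=1}^{N-1}\mathbb E\,\tau(D_S^n)\le\kappa_S\,\rho(N).$$

The proof is in Appendix B. The essential point is that $\kappa_S$ grows with the number of variables and not with the number of cells. A bound proportional to $q_S$ would still allow a constant pseudo-count in every cell. Appendix A shows that linear growth in $|S|$ cannot be improved and that some room is necessary.

Unlike the characterization in [4], Theorem 1 is approximate, but it assumes no prior, no parameter independence and no smoothness. It also rules out substantial shrinkage. An equivalent rule on binary variables with leakage $O(1/N)$ improves on the raw frequencies by at most $O(|S|/N)$ in total variation, however simple the true distribution is.

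## 4 Prediction

The worst-case regret of a rule on a structure $G$ is

$$R(G,N)=\max_D\log\frac{\hat P(D\mid G)}{P(D\mid G)},$$

where $D$ has $N$ rows. It is at least the minimax regret $R^*(G,N)=\log\sum_D\hat P(D\mid G)$, which is attained by NML [21]. We compare both with

$$L(G,N)=\sum_iL_i,\qquad L_i=\frac{k_i}{2}\log\Big(1+\frac N{q_i}\Big).$$

### 4.1 Regret of the standard rules

The following bounds are simple consequences of known results.

**Theorem 2.** For all data, the local regret $\log[\hat P(D_i\mid D_{G_i})/P(D_i\mid D_{G_i})]$ is at most

(a) $L_i+k_i/2$ for fsNML and for fNML;

(b) $L_i+k_i\log(q_i/\alpha)+5k_i\log r_i$ for BDeu($\alpha$), provided that $\alpha\le q_i$.

*Proof.* Write $r=r_i$, and consider a parent configuration that occurs $n\ge1$ times. By Theorem 5 of [9], the regret of sequential NML on these rows is at most

$$\frac1r\sum_{l=1}^{r-1}\Big[n\log\frac{n+l}{n}+l\log\frac{n+l}{l}\Big]\le\frac{r-1}2\big(1+\log(1+n)\big).$$

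The regret of NML is no larger, since NML is minimax. Summing over configurations and using concavity gives (a).

For the Dirichlet$(\frac12,\dots,\frac12)$ mixture, the ratio of the maximized likelihood to the mixture probability is at most $\prod_{l=0}^{n-1}(l+r/2)/(l+1/2)$, see [22]. This is at most $r\,n^{(r-1)/2}$.

Put $a=\alpha/(q_ir)\le1/r$, and let $\mathrm{Beta}$ be the multinomial Beta function. Since $a\le\frac12$, the Dirichlet$(a,\dots,a)$ density is at least $\mathrm{Beta}(\frac12,\dots,\frac12)/\mathrm{Beta}(a,\dots,a)$ times the Dirichlet$(\frac12,\dots,\frac12)$ density. The numerator is at least the volume of the simplex, $1/(r-1)!\ge r^{-(r-1)}$. The denominator is at most $2ra^{-(r-1)}$, because $\frac12\le\Gamma\le1$ on $[1,2]$. The regret on the configuration is therefore at most

$$(r-1)\Big[\tfrac12\log(1+n)+\log(q_i/\alpha)+5\log r\Big],$$

and (b) follows by summation. □

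For $\alpha\ge1$, the prediction of BDeu($\alpha$) on a complete structure after $n$ rows is at least $(n+1)/(n+\alpha)$ times that of BDeu(1). Together with (b), this shows that BDeu($\alpha$) has implicit sample size $O(\alpha+r^3\log r)$ when all arities are at most $r$.

### 4.2 Regret of likelihood equivalent rules

Call a row a *surprise* for node $i$ if its parent configuration has occurred earlier, but never together with its value of $X_i$. A large table produces many surprises, and by Theorem 1 an equivalent rule can reserve very little probability for them.

Fix a cutoff $n\le N$. Let $A_i$ be the number of surprises among the first $n$ rows. Let $B_i$ be the sum, over these rows, of the probability that the rule gave to a surprise, given the earlier rows and the current parent configuration. Since $A_i$ is the number of occupied family cells minus the number of occupied parent configurations,

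$$A_i\ge k_i-\#\{\text{cells of }F_i\text{ absent from }D^n\}.\tag{1}$$

**Lemma 2.** (a) For every rule and every $\lambda\ge1$, there is a conditional distribution $\tilde P(D_i\mid D_{G_i})$ such that, for all $D$,

$$P(D_i\mid D_{G_i})\le\lambda^{-A_i}e^{\lambda B_i}\,\tilde P(D_i\mid D_{G_i}).$$

(b) Suppose that the rule is likelihood equivalent and the domain has room for $F_i$. If the rows are i.i.d. and each parent configuration has probability at most $2/q_i$, then

$$\mathbb EB_i\le4\kappa_{F_i}\frac n{q_i}\,\rho(n).$$

*Proof.* (a) In each of the first $n$ rows, multiply the probabilities of the surprising values by $\lambda$ and renormalize. If their total probability was $b$, the normalizer is $1+(\lambda-1)b\le e^{\lambda b}$. Leave the later predictions unchanged, and let $\tilde P$ be the product of all the resulting predictions.

(b) Suppose that $l\ge1$ rows have been seen, and let $j$ be a parent configuration that occurs in them. Let $u_j$ and $s_j$ be the masses that $p_{F_i}$ gives to the unseen and the seen cells $(j,v)$, respectively. By Lemma 1, the conditional probability $b_j$ of a surprise satisfies $u_j=b_j(u_j+s_j)$.

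If $u_j+s_j\ge1/l$, then $b_j\le lu_j$. Otherwise $s_j=(1-b_j)(u_j+s_j)\le(1-b_j)/l$, so that $b_j\le l(N_{ij}/l-s_j)$. In both cases

$$b_j\le l\sum_v\big|p_{F_i}(j,v)-N_{ijv}/l\big|,$$

with counts taken in $D^l$. Hence $\sum_jb_j\le2l\,\tau(D^l_{F_i})$. The next row is independent of $D^l$, so

$$\mathbb EB_i\le\frac2{q_i}\sum_{l=1}^{n-1}2l\,\mathbb E\,\tau(D^l_{F_i}).$$

Now apply Theorem 1(b). □

Lemma 2 yields a lower bound for every structure. Put $n_i=\lceil2q_ir_i\log(q_ir_i)\rceil$, which is roughly the number of rows needed to fill the table of node $i$.

**Theorem 3.** Let $G$ have at most $d$ parents per node and arities at most $r$, and put $\ell=\log((d+1)r)$. For every $N\ge1$:

(a) $L(G,N)-4k\ell\le R^*(G,N)\le L(G,N)+k/2$.

(b) If the domain has room for each family of $G$, then every likelihood equivalent rule with finite implicit sample size $\bar\alpha$ satisfies

$$R(G,N)\ge L(G,N)+\sum_{i:\,n_i\le N}k_i\log\frac{q_i}{\bar\alpha}-O(k\ell).$$

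The proof is in Appendix C. The extra term in (b) has the same form as that of BDeu in Theorem 2(b). A rule can reduce it only by increasing its redundancy on three variables in proportion to $\bar\alpha$. Taking both effects into account gives a statement with no hypothesis on $\bar\alpha$.

**Theorem 4 (The price of equivalence).** Let all variables have arity $r$, let $d\ge2$, and suppose that the domain has room for sets of $d+1$ variables. Define the excess regret per parameter of a rule by

$$\mathcal X=\sup_{G,N}\frac{R(G,N)-R^*(G,N)}{k},$$

where $G$ ranges over structures with at most $d$ parents per node. Then

- fsNML has $\mathcal X=O(\log dr)$;
- every likelihood equivalent rule has $\mathcal X\ge d\log r-O(\log dr)$;
- BDeu(1) has $\mathcal X\le d\log r+O(\log dr)$.

*Proof.* The two upper bounds follow from Theorems 2 and 3(a).

For the lower bound we may assume that $\mathcal X\le d\log r$. A complete structure on at most three variables has $k\le r^3$, and redundancy is at most worst-case regret. Hence

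$$\rho(N)\le r^3\big[\tfrac12+\tfrac12\log(1+N)+d\log r\big],$$

which gives $\log\bar\alpha=O(\log dr)$.

Now let $G$ be complete on $d+1$ variables, numbered $0,\dots,d$, and take $N\ge\max_in_i$. Here $q_i=r^i$ and $k_i=(r-1)r^i$. The mean of $d-i$ under the weights $k_i/k$ is at most $1/(r-1)\le1$, so $\sum_ik_i\log q_i\ge k(d-1)\log r$. The claim follows from the two parts of Theorem 3. □

For binary variables the price is thus one bit per parameter for each parent. With $m$ binary variables and no bound on the number of parents, the least excess per parameter of an equivalent rule is $\Theta(m)$, while that of fsNML is $O(\log m)$.

## 5 Model Selection

The same mechanism delays the detection of large families. Let $X_1,\dots,X_d$ be independent fair bits, and put $q=2^d$. Let $Y$ be a binary child of all of them, with conditional probabilities in $[\frac14,\frac34]$. Let $I$ be the mutual information between $Y$ and its parents. We compare the generating structure $G$ with the structure $G_0$ that has no arcs.

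**Theorem 5.** Fix $0\le a<1$ and $0<\eta<1$. Let $d\to\infty$ and $N/q\to\infty$, with $I$ bounded away from zero and with room in the domain for the family of $Y$. Each of the following holds with probability tending to one.

(a) The fNML and fsNML scores prefer $G$ to $G_0$.

(b) If $NI\le(1-\eta)(1-a)\,q\log q$, then the score of any given likelihood equivalent rule with $\bar\alpha=O(q^a)$ prefers $G_0$ to $G$. The rule may depend on $d$.

(c) If $NI\ge(1+\eta)(1-a)\,q\log q$, then BDeu($q^a$) prefers $G$ to $G_0$.

*Proof.* Only the local score of $Y$ differs between the two structures. Let $P^*$ be the generating distribution, and write $D_X$ for the parent columns. The log-likelihood ratio is a sum of bounded i.i.d. terms, so

$$\log P^*(D_Y\mid D_X)-\log P^*(D_Y)=NI+O_p(\sqrt N).\tag{2}$$

We also use the following consequence of Markov's inequality. For any distribution $Q$ of $D_Y$, the event $\log Q\ge\log P^*+x$ has probability at most $e^{-x}$. The same holds for conditional distributions given $D_X$.

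In (a) and (c), the local score under $G_0$ is therefore at most $\log P^*(D_Y)+O_p(1)$. The local score under $G$ is at least $\log P^*(D_Y\mid D_X)$ minus the bound in Theorem 2. That bound is $o(N)$ in (a) and $(1-a)q\log q+o(N)$ in (c). Both claims follow from (2).

In (b) we have $N=O(dq)$. Apply Lemma 2 to $Y$ with $n=N$ and $\lambda=q^{(1-a)(1-\eta/2)}$. The expected number of empty family cells is at most $2qe^{-N/(4q)}=o(q)$, so $A_Y\ge q-o_p(q)$ by (1). Moreover $\mathbb EB_Y=O(d^3q^a)$, so $\lambda B_Y=o_p(q)$. Taking $Q=\tilde P$ above, we find that the local score under $G$ is at most

$$\log P^*(D_Y\mid D_X)-(1-o_p(1))(1-a)(1-\eta/2)\,q\log q.$$

The variable $\log[P^*(D_Y)/P(D_Y)]$ has mean at most $\rho(N)=o(q)$, and its negative part has mean at most one. Hence the local score under $G_0$ is at least $\log P^*(D_Y)-o_p(q)$. Combining these bounds with (2) proves (b). □

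Thus fNML detects the family as soon as $N$ is large compared with $2^d$. Every equivalent prequential score needs order $d\,2^d$ rows, unless its implicit sample size is nearly as large as the table.

## 6 Discussion — On What Has to Be Given Up

One would like a method of parameter learning to be local, likelihood equivalent, and close to minimax. Any two of these can be had. BDeu is local and equivalent, and fsNML is local and close to minimax. Applying fsNML to a fixed representative of each equivalence class is equivalent and close to minimax, but not local. Theorem 4 shows that all three cannot be had together.

This answers the question of [9] for local rules. The conflict between small and large tables, usually attributed to the Dirichlet prior, follows from likelihood equivalence alone. Subject to equivalence, BDeu is optimal to leading order.

The lower bound in Theorem 4 remains true if a table may also depend on the order of the rows. To see this, average each $p_S$ over row permutations and define new tables by Lemma 1(ii). Averaging preserves Lemma 1(i), and these two properties are all that our proofs use of equivalence. By convexity, averaging does not increase the expected loss of a complete structure on i.i.d. data. So it increases neither $\rho$ nor the expected regret that is bounded below in Appendix C.

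Three limitations should be noted. First, we have not optimized the constants. The lower bounds become informative only for large $d$, and they do not account numerically for experiments on small networks. Second, the results on scores concern prequential scores. They do not restrict criteria such as BIC or quotient NML, which are not the predictive record of a rule. Third, we require exact equivalence. We do not know how much of the price can be avoided by allowing small differences between equivalent structures.

## 7 Conclusions

We have shown that likelihood equivalence ties every local rule to the empirical distribution, with a slack determined by its behavior on three variables. As a result, equivalence costs one bit of regret per parameter and per binary parent, to leading order, and it delays the detection of large families. BDeu pays no more than this, while the locally minimax methods avoid the cost by giving up equivalence.

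## Appendix A: Three Examples

*fsNML is not likelihood equivalent.* Take two binary variables and the single row $(0,0)$. The predicted probability of $(0,1)$ is $\frac45\cdot\frac15$ under $X_1\to X_2$, and $\frac15\cdot\frac12$ under $X_2\to X_1$.

*The factor $|S|$ in Theorem 1(a) is needed.* Predict binary variables by copying a uniformly chosen row and flipping each entry independently with probability $\gamma$. This satisfies Lemma 1(i) and has leakage at most $3\gamma$. When all rows are equal, $\tau(D_S)=1-(1-\gamma)^{|S|}$, which is asymptotic to $|S|\gamma$ as $\gamma\to0$.

*Some room is needed.* Let $S$ be a whole domain of $m\ge4$ binary variables, and let $c$ be the smallest empirical probability of a cell. Add $c$ to the empirical probability of each cell of even parity, and subtract it from each cell of odd parity. All proper margins remain empirical, so Lemma 1(i) holds and the leakage is zero. Yet $\tau(D_S)=\frac12$ when every cell occurs once. Mixing in an arbitrarily small amount of the uniform distribution makes the example positive.

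## Appendix B: Proof of Theorem 1

Fix $S=\{X_1,\dots,X_s\}$ and data $D_S$ with $N\ge1$ rows. Put $h=h_S$ and $t=32h$. Since $s\le h$, at least $640h=20t$ variables lie outside $S$. We call them *spare*.

The plan is to give artificial columns to the spare variables and to show that the prediction for them behaves like a copy of one data row. Columns in $\{0,1\}^N$ are added and multiplied entrywise modulo 2. Arithmetic on bits is also modulo 2 unless stated otherwise.

### B.1 Questions and tests

A *question* is a label to which a random column in $\{0,1\}^N$ is attached. Different questions may have equal columns. We ask a set of at most $20t$ questions as follows.

1. Draw their columns, and assign the questions to distinct spare variables uniformly at random.
2. Let $U$ consist of $S$ and these variables, with data $D_S$ and the drawn columns.
3. Draw $x$ from $p_U(\cdot\mid D_U)$. The *answer* $f$ to a question is the parity of the value of its variable in $x$.

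By Lemma 1(i), the joint distribution of $x_S$ and any subset of the answers does not depend on which other questions are asked. Every event involving at most $20t$ questions therefore has a well-defined probability. We may combine events in the usual way as long as they *together* involve at most $20t$ questions.

A *check* is a condition on at most three coordinates of $x$ that every data row satisfies. A check fails with probability at most $\varepsilon(N)$.

A *gate test* consists of five distinct questions with columns $u,v,w,uv,uv+w$, where $u,v,w$ are independent and uniform. Naming the questions by their columns, the test passes if both of the checks

$$f(uv)=f(u)f(v),\qquad f(uv+w)=f(uv)+f(w)$$

hold. All gate tests have the same failure probability, which we denote by $\varepsilon_0$.

Fix $t$ gate tests with disjoint questions, whose triples $(u,v,w)$ are independent of each other and of all columns introduced below. We call these $5t$ questions the *audit*. Let $E$ be the event that all audit tests pass. Then $\Pr[\text{not }E]\le t\varepsilon_0$.

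Consider $t$ further gate tests, such that all $2t$ tests have disjoint questions and independent triples $(u,v,w)$. The $2t$ failure indicators are exchangeable. Given that exactly $g$ tests fail, the probability that none of them belongs to the audit is $\binom tg/\binom{2t}g\le2^{-g}$. By Markov's inequality, $\Pr[g\ge h]\le2t\varepsilon_0/h=64\varepsilon_0$. Therefore

$$\Pr[E,\text{ and at least }h\text{ of the further tests fail}]\le64\cdot2^{-h}\varepsilon_0.\tag{3}$$

### B.2 Corrected answers

Draw independent uniform columns $u_1,\dots,u_{3t}$. For each $y\in\{0,1\}^N$ and each $j$, let $[y,j]$ be a question with column $y+u_j$. Define the *votes*

$$V_j(y)=f[y,j]+f[0,j],$$

and let $F(y)$ be the majority of the $3t$ votes, with ties resolved to $0$. Note that $V_j(0)=F(0)=0$.

**Lemma 3.** Put $\delta=2^{15-h}\varepsilon_0$. For all $a,b,c\in\{0,1\}^N$,

$$\Pr[E,\ F(ab+c)\ne F(a)F(b)+F(c)]\le\delta.$$

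*Proof.* For indices $i,j,k\in\{1,\dots,3t\}$, consider the relation

$$V_k(ab+c)=V_i(a)V_j(b)+V_k(c).\tag{4}$$

*Step 1: four gate tests imply (4).* Let $i,j,k$ be distinct, and list the four pairs of questions

$$([a,i],[b,j]),\quad([a,i],[0,j]),\quad([0,i],[b,j]),\quad([0,i],[0,j]).$$

Let $\pi_1,\dots,\pi_4$ be the products of the two columns in each pair. Their sum is $ab$. Put $w_0=c+u_k$ and $w_g=w_{g-1}+\pi_g$, so that $w_4=ab+c+u_k$. Use the question $[c,k]$ for $w_0$ and $[ab+c,k]$ for $w_4$. Introduce seven new questions for $w_1,w_2,w_3,\pi_1,\dots,\pi_4$.

For each $g\in\{1,2,3,4\}$, the $g$th pair together with $w_{g-1},\pi_g,w_g$ is a gate test. Indeed, the five questions are distinct, and $w_{g-1}$ is $u_k$ plus a function of $(u_i,u_j)$. If all four tests pass, adding their equations gives

$$f[ab+c,k]=f[c,k]+(f[a,i]+f[0,i])(f[b,j]+f[0,j]),$$

which is (4).

*Step 2: relation (4) holds for most triples.* Fix a partition of the $3t$ indices into $t$ ordered triples. Each triple involves at most 14 questions, so there are at most $19t$ including the audit. If (4) fails for at least $4h=t/8$ of the triples, then for some $g$ at least $h$ of the $t$ tests of type $g$ fail. These $t$ tests satisfy the conditions of (3). Hence

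$$\Pr[E,\text{ and (4) fails for at least }t/8\text{ triples of the partition}]\le256\cdot2^{-h}\varepsilon_0.\tag{5}$$

The event in (5) involves only the audit and the votes. We may therefore evaluate it, for all partitions at once, by asking the audit and all $[y,j]$ with $y\in\{0,a,b,c,ab+c\}$. These are at most $20t$ questions, and we use them for the rest of the proof.

Let $\beta$ be the fraction of ordered triples of distinct indices for which (4) fails. It is the average, over all partitions, of the fraction of failing triples in the partition. If $\beta\ge\frac16$, then at least a fraction $\frac16-\frac18=\frac1{24}$ of the partitions have at least $t/8$ failures. Averaging (5) over partitions gives

$$\Pr[E,\ \beta\ge\tfrac16]\le6144\cdot2^{-h}\varepsilon_0.\tag{6}$$

*Step 3: passing to majorities.* Apply (6) to $(a,b,c)$, and also to $(y,y,0)$ for each $y\in\{a,b,c,ab+c\}$. Since $5\cdot6144<2^{15}$, all five values of $\beta$ are below $\frac16$ on $E$, except on an event of probability at most $\delta$.

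Fix answers for which all five are below $\frac16$, and choose $i,j,k$ independently and uniformly. Each of the five relations fails with probability at most $\frac16+\frac1t<\frac15$.

For $(y,y,0)$, the relation reads $V_k(y)=V_i(y)V_j(y)$. Its two sides are independent, so it fails with probability at least the fraction of minority votes for $y$. Thus fewer than a fifth of the votes for $y$ differ from $F(y)$.

By a union bound over five events, some triple $(i,j,k)$ satisfies (4) and has all four votes in (4) equal to their majorities. This proves the lemma. □

### B.3 Corrected answers follow the empirical frequencies

Let $|y|$ be the number of ones in $y$, and put $\mu(y)=\Pr[E,\ F(y)=1]$.

**Lemma 4.** For every $y\in\{0,1\}^N$, we have $\mu(y)\le|y|/N+12\delta$.

*Proof.* The event that defines $\mu(y)$ does not involve $x_S$, so by Lemma 1(i) we may omit the columns $D_S$. The rule ignores the order of the rows, and uniform columns remain uniform when the rows are permuted. Hence $\mu(y)=\mu_{|y|}$ for some numbers $\mu_0,\dots,\mu_N$.

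Suppose that $yy'=0$, and apply Lemma 3 to $(y,y,y')$ and to $(y,y',0)$. Together these involve at most $17t$ questions. On $E$, except with probability $2\delta$, we have $F(y+y')=F(y)+F(y')$ modulo 2 and $F(y)F(y')=0$. The first equation then holds over the integers. Consequently

$$|\mu_{n+n'}-\mu_n-\mu_{n'}|\le4\delta\qquad\text{whenever }n+n'\le N.$$

We finish with a doubling argument in the style of Hyers [23]. The numbers $\psi_n=\mu_n-n\mu_N/N$ satisfy the same inequality, and $\psi_N=0$. Let $K=\max_n|\psi_n|$. Replacing a maximizer $n$ by $N-n$ if necessary, we find $n\le N/2$ with $|\psi_n|\ge K-4\delta$. Then $K\ge|\psi_{2n}|\ge2K-12\delta$, so $K\le12\delta$. Since $\mu_N\le1$, the lemma follows. □

### B.4 Returning to the variables in $S$

For $l\le s$ and a value $\sigma$ of $X_l$, let $e_{l\sigma}$ be the indicator column of the rows with $X_l=\sigma$. Put

$$\varepsilon_{l\sigma}=\Pr\big[V_j(e_{l\sigma})\ne\mathbf 1\{x_l=\sigma\}\big],$$

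which does not depend on $j$. If $x_l=\sigma$ and $F(e_{l\sigma})=0$, then at least half of the votes are wrong. By Markov's inequality,

$$\Pr[x_l=\sigma,\ F(e_{l\sigma})=0]\le2\varepsilon_{l\sigma}.\tag{7}$$

For a cell $z$ of $S$, put $y_l=e_{1z_1}\cdots e_{lz_l}$. Then $|y_s|=N_z$, the count of $z$ in $D_S$. For $l\ge2$, Lemma 3 applied to $(y_{l-1},e_{lz_l},0)$ involves at most $17t$ questions and gives

$$\Pr[x_S=z,E,F(y_l)=0]\le\Pr[x_S=z,E,F(y_{l-1})=0]+\Pr[x_S=z,F(e_{lz_l})=0]+\delta.$$

We also have

$$p_S(z\mid D_S)\le\Pr[x_S=z,\text{ not }E]+\mu(y_s)+\Pr[x_S=z,E,F(y_s)=0].$$

Chaining these numerical inequalities and using Lemma 4, we obtain

$$p_S(z\mid D_S)-\frac{N_z}N\le\Pr[x_S=z,\text{ not }E]+\sum_{l=1}^s\Pr[x_S=z,F(e_{lz_l})=0]+(s+11)\delta.$$

The distance $\tau(D_S)$ is the sum over $z$ of the positive parts of the left side. The events $x_S=z$ are disjoint, so only the last term is multiplied by the number of cells. By the choice of $h$, we have $q_S\delta\le\varepsilon_0$ and $s+11\le h$. Using (7), we conclude that

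$$\tau(D_S)\le33h\,\varepsilon_0+2\sum_{l,\sigma}\varepsilon_{l\sigma}.\tag{8}$$

The number $\varepsilon_0$ is at most the sum of the failure probabilities of two checks. The same is true of $\varepsilon_{l\sigma}$. To see this, add a new question with column $u_j$ and answer $f'$, and use the checks

$$f'=f[0,j],\qquad f[e_{l\sigma},j]=f'+\mathbf 1\{x_l=\sigma\}.$$

Thus (8) bounds $\tau(D_S)$ by a nonnegative combination of failure probabilities of checks, with total weight $66h+4\sum_lr_l=\kappa_S$. This proves (a).

For (b), note that the columns in these checks have one of the forms

$$(u,v,uv),\qquad(uv,w,uv+w),\qquad(u,u),\qquad(D_l,u,u+e_{l\sigma}).$$

Condition on the variables to which a check is assigned, and let $T$ be the set of variables it involves. If the rows of $D_S$ are i.i.d., then the rows of $D_T$ are i.i.d. from a distribution $P^*$. The check fails on a set $Z$ of cells with $P^*(Z)=0$. The distribution of the assignment, $P^*$, $Z$ and the weights are the same for every sample size.

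Any distribution $p$ satisfies $\mathrm{KL}(P^*\|p)\ge-\log(1-p(Z))\ge p(Z)$, where KL is the Kullback–Leibler divergence. Therefore

$$\sum_{n=1}^{N-1}\mathbb E\,p_T(Z\mid D_T^n)\le\sum_{n=0}^{N-1}\mathbb E\,\mathrm{KL}\big(P^*\,\|\,p_T(\cdot\mid D^n_T)\big)\le\rho(N).$$

Taking expectations in (8) and summing over the sample sizes $1,\dots,N-1$ proves (b). □

## Appendix C: Proof of Theorem 3

The upper bound in (a) follows from Theorem 2(a). For the lower bounds we use the standard device of averaging the regret over a Bayes mixture, as in [22].

*The mixture.* Put $w=1/((d+1)r^2)$. Independently for all $i$, $j$ and $v\ge1$, draw $\phi_{ijv}$ uniformly from the interval of length $w$ centered at $1/r_i$. Let $\phi_{ij0}=1-\sum_{v\ge1}\phi_{ijv}$. Then

$$|r_i\phi_{ijv}-1|\le\frac1{2(d+1)}\qquad\text{for all }i,j,v.$$

Given $\phi$, draw $N$ i.i.d. rows from the network $(G,\phi)$. Let $M$ be the resulting distribution of $D$. All expectations below are under $M$.

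Consider a set $S$ of at most $d+1$ nodes, listed in a topological order of $G$. Given $\phi$, the conditional probability of a value of one of them, given the earlier ones, is an average of entries $\phi_{ijv}$. Hence every cell of $S$ has probability between $1/(2q_S)$ and $2/q_S$.

*The regret of the mixture.* Both $M$ and $\hat P$ factor over the pairs $(i,j)$. Bounding the prior density by $w^{-(r_i-1)}$ on the whole simplex gives

$$M_{ij}\le w^{-(r_i-1)}\frac{\prod_vN_{ijv}!}{(N_{ij}+r_i-1)!}.$$

For $n\ge1$ and integers $0\le a\le n$, we have $\binom na(a/n)^a(1-a/n)^{n-a}\ge(2n)^{-1/2}$, see [24, Lemma 17.5.1]. Writing a multinomial probability as a product of $r_i-1$ binomial ones, we get

$$\hat P_{ij}\ge\frac{\prod_vN_{ijv}!}{N_{ij}!}\,\big(2(N_{ij}+1)\big)^{-(r_i-1)/2}.$$

Therefore

$$\frac{\hat P_{ij}}{M_{ij}}\ge\Big(\frac{w^2(N_{ij}+1)}2\Big)^{(r_i-1)/2}.$$

Given $\phi$, the count $N_{ij}$ is binomial with success probability at least $1/(2q_i)$. Hence $\mathbb E[1/(N_{ij}+1)]\le\min\{1,2q_i/N\}$, and Jensen's inequality gives

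$$\mathbb E\log(N_{ij}+1)\ge\log\frac{1+N/q_i}{3}.$$

Summing over $i$ and $j$, we obtain

$$\mathbb E\log\frac{\hat P(D\mid G)}{M(D)}\ge L(G,N)-k\Big(\log\frac1w+\frac12\log6\Big)\ge L(G,N)-4k\ell.\tag{9}$$

Every distribution $Q$ on data matrices has $\mathbb E\log(M/Q)\ge0$. Its worst-case regret is thus at least the right side of (9), which proves (a).

*The additional regret of an equivalent rule.* Consider a node with $n_i\le N$, and use the cutoff $n_i$ in Lemma 2. The expected number of family cells absent from the first $n_i$ rows is at most $q_ir_i\exp(-n_i/(2q_ir_i))\le1$. By (1), $\mathbb EA_i\ge k_i-1$.

Applying Lemma 2(b) for each $\phi$ gives

$$\mathbb EB_i\le4\kappa_{F_i}\frac{n_i}{q_i}\,\bar\alpha\log(n_i+1)\le\bar\alpha\,e^{c\ell}$$

for a universal constant $c$, because $\kappa_{F_i}$, $n_i/q_i$ and $\log(n_i+1)$ are bounded by fixed powers of $(d+1)r$.

Put $\lambda_i=q_i/(\bar\alpha e^{c\ell})$, and let $J$ be the set of nodes with $n_i\le N$ and $\lambda_i>1$. For $i\in J$,

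$$\mathbb E[A_i\log\lambda_i-\lambda_iB_i]\ge(k_i-1)\log\lambda_i-q_i\ge k_i\log\lambda_i-2k_i.\tag{10}$$

In $P(D\mid G)$, replace the factor of each node in $J$ by the distribution $\tilde P$ of Lemma 2(a), with $\lambda=\lambda_i$. Since $G$ is acyclic, the result is a distribution $Q$ on data matrices. By (9) and (10),

$$
\begin{aligned}
R(G,N)&\ge\mathbb E\log\frac{\hat P(D\mid G)}{P(D\mid G)}\\
&\ge\mathbb E\log\frac{\hat P(D\mid G)}{Q(D)}+\sum_{i\in J}\mathbb E[A_i\log\lambda_i-\lambda_iB_i]\\
&\ge L(G,N)-4k\ell+\sum_{i\in J}k_i\log\lambda_i-2k.
\end{aligned}
$$

The remaining nodes with $n_i\le N$ have $\log\lambda_i\le0$, so including them in the sum only weakens the bound. Substituting the value of $\lambda_i$ proves (b). □
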